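# Tight Depth Dependence of One-Pass Level-Uniform Methods for Distributed Stochastic $K$-Level Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent algorithm for distributed stochastic $K$-level optimization obtains the hypergradient from $K$ recursive Hessian-inverse-vector products. It updates them with the same scalar coefficients at every level and uses each sample in one iteration only. Its guarantee is exponential in $K$. We determine how far any linear method with these two features can improve on this, even with unlimited memory and adaptive coefficients.

Let $\Lambda$ bound the problem constants and the Lipschitz constants of all compositions of lower-level solution maps. For $N$ workers, put
$$\mathcal E=\frac{K\log\Lambda}{\log N+\sqrt{K\log\Lambda}}.$$
For large $\Lambda$ and $K\ge\log\Lambda$, we construct a high-dimensional quadratic instance with a noisy Jacobian oracle on which every such method needs $2^{\Omega(\mathcal E)}$ iterations to reach constant accuracy. We also give a method in the class that, with exact averaging, needs $\mathrm{poly}(K,\Lambda,1/\epsilon)\,2^{O(\mathcal E)}$ iterations. For fixed $N$, fixed large $\Lambda$ and fixed small $\epsilon$, the complexity of the class is therefore $2^{\Theta(\sqrt K)}$, whereas treating the levels one at a time takes polynomially many iterations. Level-wise projections and nonlinear compressors lie outside the class.

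## 1. Introduction

Many learning problems combine data held by different devices with a chain of nested minimizations. With $N$ workers and $f_k=\frac1N\sum_{n=1}^Nf_k^{(n)}$, the distributed stochastic $K$-level problem is
$$
\min_x F(x)\triangleq f_{K+1}(x,y_K^*(x)),\qquad y_k^*(x)=\arg\min_{y_k}f_k(y_k,y_{k-1}^*(x)),\quad k=1,\dots,K, \tag{1}
$$
where $y_0^*(x)=x$ and every lower level is strongly convex.

Zhang, Zhang, Gao and Huang (2026) solve Eq. (1) with CE-DSMGD-VR. Its main device is the *recursive Hessian-inverse-vector product* $z=(z_1,\dots,z_K)$, which lets workers exchange vectors instead of matrices. The algorithm needs $O(1/(N\epsilon^3))$ iterations. The hidden constant is exponential in $K$ on every instance, since their Eqs. (57)–(58) contain factors such as $256^{2(K-1)}$.

Such growth is unsurprising when the solutions are exponentially sensitive to one another. We study problems where these sensitivities are bounded, and ask what is lost through two features of the update of $z$:

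- **Level uniformity**: step sizes, momentum weights and mixing weights are scalars shared by all levels.
- **One pass**: a sample is applied only to vectors formed before it was drawn.

These features leave room for step-size schedules, acceleration, variance reduction, gradient tracking, restarts and Krylov-type extrapolation. We show that the exponential factor can be reduced, but that no combination of these techniques makes it polynomial for a fixed number of workers.

### 1.1. Contribution

- **Lower bound.** For $\Lambda\ge2^{14}$ and $K\ge\log\Lambda$, every one-pass level-uniform linear method needs $2^{\Omega(\mathcal E)}$ iterations on one high-dimensional instance (Theorem 5.1). The instance has $\nabla^2F=I$, lower-level condition numbers at most $2$, identical workers, and noise only in the Jacobians. The bound allows unlimited communication.
- **Matching algorithm.** Under bounded sensitivities and with exact averaging, a method in the same class needs $\mathrm{poly}(K,\Lambda,1/\epsilon)\,2^{O(\mathcal E)}$ iterations (Theorem 5.2). The exponent is thus determined up to a constant factor for every $N$.

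## 2. Related Works

Yang et al. (2023) study Eq. (1) with communication of Hessians and Jacobians. Zhang et al. (2026) use vectors instead, extending single-loop bilevel methods such as that of Dagréou et al. (2022). Shen & Chen (2022) analyze simultaneous updates of many coupled sequences. For explicit compositions, Zhang & Xiao (2021) obtain a complexity polynomial in the depth, given the composite constants. Wang & Ma (2026) exhibit an implicit multi-level problem whose exact reverse sensitivity is exponential in the depth. Our instance has bounded sensitivities.

The lower bounds of Arjevani et al. (2023) for one level, and of Chen et al. (2025) for two, concern the accuracy and the condition number. They hide information from the algorithm. Our instance can be solved from polynomially many samples, so a different argument is needed. We know of no earlier superpolynomial lower bound in $K$ for adaptive linear-span methods on such problems, nor of a subexponential one-pass level-uniform method.

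Transient amplification along a chain is classical. It appears as string instability in control (Seiler et al., 2004) and as non-normality in numerical linear algebra (Trefethen & Embree, 2005). Our algorithm uses the doubly recursive form of iterative refinement (Kiełbasiński, 1981), which we analyze in a sliding family of weighted norms. Our noise is built from the standard creation operators on a space of words. The halving step in our lower bound resembles the Ehrenfeucht–Fraïssé argument for linear orders.

## 3. Preliminaries

### 3.1. Problem Setup

Logarithms are to base $2$, and matrix norms are spectral. We write $\mathrm{poly}$ for a polynomial in $K,\Lambda,1/\epsilon$ with absolute degree and coefficients. Strong convexity is normalized to $1$, and $\Lambda\ge2$ bounds all other constants.

**Assumption 3.1.** For $k\le K$, we have $I\preceq\nabla_{11}^2f_k\preceq\Lambda I$ and $\|\nabla^2_{12}f_k\|\le\Lambda$, and both matrices are $\Lambda$-Lipschitz. The gradient $\nabla f_{K+1}$ is $\Lambda$-Lipschitz. The quantities $\|\nabla_2f_{K+1}\|$, $\|y_k^*(0)\|$ and $F(0)-\inf F$ are at most $\Lambda$.

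**Assumption 3.2.** In each iteration, each worker draws one independent sample. The sample provides, at any point, unbiased estimators of the worker's gradients, Hessians and Jacobians. Each estimator has mean squared error at most $\Lambda^2$.

**Assumption 3.3.** Let $Y_k(u)=\arg\min_yf_k(y,u)$. Every composition $Y_k\circ\dots\circ Y_i$ with $i\le k$ is $\Lambda$-Lipschitz.

Assumption 3.3 is additional to those of Zhang et al. (2026). It strengthens the lower bound and is needed for the upper bound.

### 3.2. One-Pass Level-Uniform Methods

At a point $(x,y)$ with $y_0=x$, let $H_k=\nabla^2_{11}f_k(y_k,y_{k-1})$ and $J_k=-\nabla^2_{12}f_k(y_k,y_{k-1})$. Define
$$
(Az)_k=H_kz_k-J_{k+1}^Tz_{k+1}\ \ (k<K),\qquad (Az)_K=H_Kz_K,\qquad b=(0,\dots,0,\nabla_2f_{K+1}).
$$
At $y=y^*(x)$, implicit differentiation gives
$$
\nabla F(x)=\nabla_1f_{K+1}+J_1^Tz_1^*,\qquad z^*=A^{-1}b. \tag{2}
$$
Up to the fixed signs $(-1)^{K-k}$, $z_k^*$ is the recursive Hessian-inverse-vector product. Marking the estimators from a sample $\xi$ with hats, put
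$$
\rho(x,y,z;\xi)=\hat Az-\hat b,\qquad g(x,y,z;\xi)=\hat\nabla_1f_{K+1}+\hat J_1^Tz_1 .
$$

**Definition 3.4.** A *one-pass level-uniform linear method* starts with the spaces $\mathcal X_0=\{0\}$ and $\mathcal Z_0=\{0\}$. In iteration $t$, it evaluates $\rho$ and $g$ with the $N$ current samples at any number of points satisfying $x\in\mathcal X_{t-1}$ and $z\in\mathcal Z_{t-1}$. It then sets
$$
\mathcal Z_t=\mathcal Z_{t-1}+\mathrm{span}\{\text{values of }\rho\},\qquad \mathcal X_t=\mathcal X_{t-1}+\mathrm{span}\{\text{values of }g\}.
$$
Its output after $T$ iterations lies in $\mathcal X_T$. The variables $y$ may be computed in any way.

This is the usual linear-span condition, applied to the stacked vector $z$. All workers share the two spaces, so every network is covered.

The class contains CE-DSMGD-VR started at $x=0$, $z=0$, with the identity compressor and without its level-wise projection, for all hyperparameters. Its variance-reduced estimator evaluates a new sample at two vectors that were formed earlier. An initial batch of size $S_0$ counts as $S_0$ iterations.

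## 4. Algorithm

### 4.1. Recursive Refinement

Fix $(x,y)$ and a batch size $B$. Below, each occurrence of $\bar Az$ denotes the average of $\rho(x,y,z;\xi)-\rho(x,y,0;\xi)$ over a fresh batch. A batch consists of $\lceil B/N\rceil$ samples from each worker, averaged exactly.

---

**Algorithm 1** $\mathrm{Solve}_j(w)$, an estimate of $A^{-1}w$

1. If $j=0$: start from $z=0$, repeat $z\leftarrow z-\gamma(\bar Az-w)$ for $t_0$ steps, and return $z$.
2. Otherwise, set $z\leftarrow\mathrm{Solve}_{j-1}(w)$.
3. Return $z+\mathrm{Solve}_{j-1}(w-\bar Az)$.

---

The base solver is accurate in a norm that discounts levels geometrically with their distance from level $K$. Each refinement doubles the work and removes the discount from $\ell$ more levels, provided that $B$ is exponential in $\ell$.

### 4.2. Outer Iteration

Fix an integer $1\le\ell\le K$, and let $L_F$ be a Lipschitz constant of $\nabla F$. Starting from $x=0$, repeat three steps.

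**Update lower-level variables.** For $k=1,\dots,K$, approximate $Y_k(y_{k-1})$ by stochastic gradient descent.

**Update recursive Hessian-inverse-vector product.** Form a batch average $\bar b$ of $-\rho(x,y,0;\xi)$, and set $z=\mathrm{Solve}_{\lceil K/\ell\rceil}(\bar b)$.

**Update upper-level variable.** Form a batch average $\bar g$ of $g(x,y,z;\xi)$. If $\|\bar g\|\le3\epsilon/4$, return $x$. Otherwise set $x\leftarrow x-\bar g/L_F$.

This method satisfies Definition 3.4 and evaluates each sample at no more than two points.

## 5. Theoretical Analysis

### 5.1. Lower Bound and Convergence Rate

**Theorem 5.1.** *Let $\Lambda\ge2^{14}$, $K\ge\log\Lambda$ and $N\ge1$. There is a finite-dimensional quadratic instance with identical workers that satisfies Assumptions 3.1–3.3 and has the following property. If*
$$T<\tfrac14\,2^{\mathcal E/72},$$
*then, with probability at least $0.99$, every one-pass level-uniform linear method has $\|\nabla F(x)\|>1/6$ for all $x\in\mathcal X_T$.*

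**Theorem 5.2.** *Given Assumptions 3.1–3.3 and $\epsilon\in(0,1)$, the method of Section 4, with the parameters of Appendix B, returns $x$ with $\|\nabla F(x)\|\le\epsilon$ with probability at least $0.99$, within*
$$\mathrm{poly}\cdot2^{K/\ell}\Big(1+\frac{(2\Lambda)^{4\ell}}{N}\Big)$$
*iterations. A suitable $\ell$ makes this at most $\mathrm{poly}\cdot2^{18\mathcal E}$. Without level uniformity, $\mathrm{poly}$ iterations suffice.*

*Remark 5.3.* Fix $\Lambda\ge2^{14}$ and $\epsilon=1/6$. With polynomially many workers, the optimal iteration count in the class is $2^{\Theta(\sqrt K)}$. A count polynomial in $K$ is attainable if and only if $\log N=\Omega(K/\log K)$.

*Remark 5.4.* The hard instance has exact gradients and Hessians. Its Jacobian noise is bounded and does not depend on the query point, so the mean-square Lipschitz conditions of Zhang et al. (2026) also hold. Assumption 3.2 does not require the estimators to be derivatives of one sample loss. If gradients are instead taken from the quadratic sample loss with Jacobian $\hat J_k$, the lower bound is unchanged, but their noise is bounded by $4\|y_{k-1}\|$ rather than by a constant.

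### 5.2. Challenges and Proof Sketch

The coefficients of the method are arbitrary, so instability of any particular recursion proves nothing. The proof uses only the order in which samples arrive.

**Step 1: Expand the output.** It is a combination of time-ordered products of sampled matrices. Each set $S$ of iterations at which noise enters contributes separate coordinates.

**Step 2: Bound the amplified terms.** Each layer of the instance multiplies transients by a large gain. Since a good output is bounded, terms that cross many layers must have exponentially small coefficients.

**Step 3: Split a time interval.** Modulo these terms, the signal is measured by a series $L$ with $L^2=L$. This identity lets us insert a new noise time into any gap between the times chosen so far, while losing a factor of only $2T$ in the signal.

**Step 4: Halve.** We always continue in the shorter gap, which becomes empty after about $\log T$ insertions. The accumulated loss $(NT)^{O(\log T)}$ must therefore exceed the amplification $\Lambda^{\Omega(K)}$.

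Appendices A and B contain the complete proofs.

## 6. Hard Instance

Put $\Gamma=\Lambda/8$ and $m=\lfloor K/2\rfloor$. We describe $A$ as a layered network in which layer $j$ is level $K+1-j$. A node $i$ has a state $z_i$, a curvature $h_i\in\{1,2\}$, and an input that is linear in the previous layer. We set
$$(Az)_i=h_i\,(z_i-\mathrm{input}_i).$$
This defines all $H_k$ and $J_2,\dots,J_K$.

**States.** Let $\Omega$ be a label set of size $\lceil50N^24^{\mathcal E/72}\rceil$. Each state lies in the space with orthonormal basis $e_w$, where $w$ ranges over words of length at most $m$ in the alphabet $\Omega\times\{1,\dots,m\}\times\{1,2\}$. For a letter $a$, let $U_ae_w=e_{wa}$ if $|w|<m$, and $U_ae_w=0$ otherwise. These operators have norm one and mutually orthogonal ranges.

**Core.** Each layer $j\le m$ has two core nodes $(j,h)$, of curvatures $h=1,2$. Their common input is $0$ for $j=1$, and $\Gamma(z_{j-1,1}-z_{j-1,2})$ for $j>1$. The vector $b$ equals $he_\emptyset$ at node $(1,h)$ and vanishes elsewhere.

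**Readout lines.** Each core node $(j,h)$ is the input of its own line, which consists of $m$ stages in series. There are two kinds of stage:

- A *short stage* is one layer with two nodes, of curvatures $1$ and $2$, both fed by the stage input. Its output is twice the first state minus the second.
- A *long stage* is a node of curvature $1$ feeding a node of curvature $2$ in the next layer. Its output is the second state.

Line $(j,h)$ has $K-j-m\in[0,m]$ long stages, so it occupies exactly the layers $j+1,\dots,K$. We define $J_1^T$ to map the last layer to the $2m$ line outputs. Accordingly, $x$ has coordinates $x_{(j,h),w}$.

**Losses.** On all workers,
$$f_k=\tfrac12y_k^TH_ky_k-y_k^TJ_ky_{k-1},\qquad f_{K+1}=\tfrac12\|x\|^2+b_K^Ty_K .$$

**Noise.** A sample is a uniform label $\omega\in\Omega$ together with an independent uniform sign $\varsigma$. For each core node $(j,h)$, the sampled matrix adds $\varsigma\,U_{(\omega,j,h)}z_{j,h}$ to the input of line $(j,h)$. If $j<m$, it adds the same vector to the common input of core layer $j+1$. All other estimators are exact.

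**Lemma 6.1.** *The instance satisfies Assumptions 3.1–3.3. Moreover, $\nabla F(x)=x+g^*$, where $g^*_{(1,1),\emptyset}=g^*_{(1,2),\emptyset}=1$ and all other coordinates of $g^*$ vanish.*

*Proof.* Fix the states of one layer $j$, and set each later state equal to its input. A line then carries a constant value, so the map between two of its layers has norm at most $\sqrt5\cdot\sqrt2$.

Core states $(p,q)$ in layer $j$ send $p$ and $q$ down their own lines. They send $\Gamma(p-q)$ to both core nodes of layer $j+1$, and hence down those nodes' lines. Their effect on core layer $j+2$ is zero. This part of the map has norm at most $\sqrt{2+8\Gamma^2}\le3\Gamma$, and it reaches none of the lines already present in layer $j$.

With $H_0=I$, we therefore have $\|H_{i-1}^{-1}J_i^T\cdots H_{k-1}^{-1}J_k^T\|\le3\Gamma$. Transposing and using $I\preceq H_k\preceq2I$ gives
$$\|H_k^{-1}J_k\cdots H_i^{-1}J_i\|\le6\Gamma,\qquad\|J_k\|\le6\Gamma .$$
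The noise in each Jacobian has mean zero and norm at most $\sqrt{10}<4$.

Finally, $A^{-1}b$ equals $e_\emptyset$ on both nodes of the first core layer and vanishes on the later core layers. Eq. (2) gives the formula for $\nabla F$, and $F(0)-\inf F=1$. The remaining conditions follow from $\|b\|=\sqrt5$ and $y^*(0)=0$. $\square$

## 7. Conclusion

On problems with bounded sensitivities, the optimal dependence of one-pass level-uniform linear methods on the depth is $2^{\Theta(\mathcal E)}$, up to polynomial factors, for $\Lambda\ge2^{14}$ and $K\ge\log\Lambda$. With few workers, a polynomial guarantee requires leaving this class, for example by treating levels differently. We have not optimized the constants in the exponent or the power of $1/\epsilon$. The lower bound uses large dimension, and it does not cover level-wise projections or nonlinear compression.

## References

- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Mathematical Programming*.
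- Chen, Ji, Zhang (2025). On the condition number dependency in bilevel optimization. arXiv:2511.22331.
- Dagréou, Ablin, Vaiter, Moreau (2022). A framework for bilevel optimization that enables stochastic and global variance reduction algorithms. *NeurIPS*.
- Kiełbasiński (1981). Iterative refinement for linear systems in variable-precision arithmetic. *BIT*.
- Seiler, Pant, Hedrick (2004). Disturbance propagation in vehicle strings. *IEEE Transactions on Automatic Control*.
- Shen, Chen (2022). A single-timescale analysis for stochastic approximation with multiple coupled sequences. arXiv:2206.10414.
- Trefethen, Embree (2005). *Spectra and Pseudospectra*. Princeton University Press.
- Wang, Ma (2026). Fully first-order optimization for implicit multilevel compositions via recursive perturbations. arXiv:2610.25670.
- Yang, Zhang, Wang (2023). Federated multi-level optimization over decentralized networks. arXiv:2310.06217.
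- Zhang, Xiao (2021). Multi-level composite stochastic optimization via nested variance reduction. arXiv:1908.11468.
- Zhang, Zhang, Gao, Huang (2026). Distributed stochastic $K$-level optimization over networks. *ICML*.

## A. Proof of Theorem 5.1

Let $1\le T<\frac14 2^{\mathcal E/72}$; the case $T=0$ is immediate. The $NT$ labels are distinct with probability at least $1-(NT)^2/(2|\Omega|)\ge0.99$. We fix such an outcome, and the rest of the proof is deterministic.

Suppose that some $x\in\mathcal X_T$ has $\|x+g^*\|\le1/6$. In particular, $\|x\|\le2$.

### A.1. Expansion of the Output

Let $G=-A$, and let $G_{t,n}=-\hat A$ for the sample of worker $n$ in iteration $t$. Let $C$ map a stacked vector to its line outputs. On our instance, $\rho=-G_{t,n}z-b$ and $g=x+Cz$, whatever $y$ is. Induction on Definition 3.4 gives real coefficients $c_{S',\mathbf n}$ with
$$
x=\sum_{S'=\{t_1<\dots<t_p\}\subseteq[T]}\ \sum_{\mathbf n\in[N]^p}c_{S',\mathbf n}\;C\,G_{t_p,n_p}\cdots G_{t_1,n_1}b . \tag{3}
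$$
The empty product is included. Put $c_{S'}=\sum_{\mathbf n}c_{S',\mathbf n}$.

For a rational function $R(\zeta)$ that vanishes at infinity, write $R=\sum_{p\ge0}[R]_p\,\zeta^{-p-1}$. A set $S=\{s_1<\dots<s_q\}\subseteq[T]$ has the *gaps*
$$I_i=\{t:s_{i-1}<t<s_i\},\qquad i=1,\dots,q+1,$$
where $s_0=0$ and $s_{q+1}=T+1$. Define the multilinear form
$$
\Phi_S(R_1,\dots,R_{q+1})=\sum_{S'\supseteq S}c_{S'}\prod_{i=1}^{q+1}[R_i]_{|S'\cap I_i|}.
$$

**Lemma A.1.** *(Splitting) Let $R'$ and $R''$ vanish at infinity. If $R'R''$ is the $i$-th argument, then*
$$\Phi_S(\dots,R'R'',\dots)=\sum_{s\in I_i}\Phi_{S\cup\{s\}}(\dots,R',R'',\dots).$$

*Proof.* Fix $S'\supseteq S$ and let $p=|S'\cap I_i|$. On the right, $S'$ occurs once for each $s\in S'\cap I_i$. The corresponding factors sum to $\sum_{p'+p''=p-1}[R']_{p'}[R'']_{p''}=[R'R'']_p$. $\square$

Put
$$u_h=\frac h{\zeta+h},\qquad v=u_1-u_2,\qquad P=(u_1u_2)^m .$$
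Direct computation gives
$$
u_1u_2=2u_1-u_2,\qquad u_1^2=2u_1-u_2+vu_1,\qquad u_2^2=2u_1-u_2-vu_2 . \tag{4}
$$

**Lemma A.2.** *(Coordinates) For $0\le k<m$,*
$$x_{(k+1,h),\emptyset}=\Gamma^k\,\Phi_\emptyset(v^ku_hP). \tag{5}$$
*If $|S|=q\ge1$, $k_i\ge0$ and $q+\sum_ik_i\le m$, then*
$$|\Phi_S(v^{k_1}u_{h_1},\dots,v^{k_q}u_{h_q},P)|\le2N^{q/2}\,\Gamma^{-\sum_ik_i}. \tag{6}$$

*Proof.* Since $(\zeta+A)^{-1}=\sum_pG^p\zeta^{-p-1}$, the response of $G^p$ between an input and a state is $[R]_p$, where $R$ is the corresponding response of $(\zeta+A)^{-1}$.

Under $(\zeta+A)^{-1}$, a node of curvature $h$ multiplies its input by $u_h$. Hence the response from the input of core layer $j$ to node $(j+k,h)$ is $(\Gamma v)^ku_h$. By Eq. (4), both kinds of stage have response $u_1u_2$, so every line has response $P$. The vector $b$ acts as the input $e_\emptyset$ to core layer $1$.

Expand each factor in Eq. (3) as $G$ plus noise. Only the noise-free terms contribute to the empty word, which proves Eq. (5).

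For Eq. (6), put $j_i=i+k_1+\dots+k_i\le m$. Choose workers $n_1,\dots,n_q$, and let $\omega_i$ be the label of sample $(s_i,n_i)$. Consider the coordinate of $x$ on line $(j_q,h_q)$ at the word
$$(\omega_1,j_1,h_1)\cdots(\omega_q,j_q,h_q).$$
The labels are distinct, so a contributing term takes the noise from exactly these $q$ samples and takes $G$ from every other factor. Its $i$-th noise factor reads node $(j_i,h_i)$.

The first $q-1$ noise factors must feed the core, because no noise reads a line. The last must feed line $(j_q,h_q)$, which cannot be reached from core layer $j_q+1$. The responses of the $q+1$ intervening stretches are therefore
$$(\Gamma v)^{k_1}u_{h_1},\ \dots,\ (\Gamma v)^{k_q}u_{h_q},\ P,$$
and the $i$-th stretch contains $|S'\cap I_i|$ factors $G$.

Multiply this coordinate by the signs of the $q$ samples, and sum over $n_1,\dots,n_q$. The result is $\Gamma^{\sum k_i}\Phi_S(v^{k_1}u_{h_1},\dots,P)$. It is a signed sum of $N^q$ distinct coordinates of $x$, so Cauchy–Schwarz gives Eq. (6). $\square$

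### A.2. An Idempotent Series

**Lemma A.3.** *There is a formal series $L=\sum_{k\ge0}\sum_{h=1}^2a_{k,h}v^ku_h$ with*
$$a_{0,1}=2,\qquad a_{0,2}=-1,\qquad|a_{k,h}|\le14\cdot8^k,$$
*such that expanding $L^2$ by Eq. (4) gives $L$, coefficient by coefficient.*

*Proof.* Treat $v$ as a complex variable. Let $D=\sqrt{1+6v+v^2}$ with $D(0)=1$, and put
$$L=\alpha u_1+\beta u_2,\qquad\alpha=\frac{D-1+v}{2vD},\qquad\beta=\frac{1+v-D}{2vD}.$$
On $|v|\le1/8$ we have $|D|^2\ge15/64$. Thus $\alpha$ and $\beta$ are analytic there, with $\alpha(0)=2$ and $\beta(0)=-1$. On the boundary circle, both have modulus at most $4(1+9/\sqrt{15})<14$. Cauchy's estimate gives the coefficient bound.

By Eq. (4),
$$L^2=\big(2(\alpha+\beta)^2+v\alpha^2\big)u_1-\big((\alpha+\beta)^2+v\beta^2\big)u_2 .$$
This equals $L$, because $\alpha+\beta=1/D$ and
$$\alpha(1-v\alpha)=\frac{D^2-(1-v)^2}{4vD^2}=\frac2{D^2},\qquad\beta(1+v\beta)=\frac{(1+v)^2-D^2}{4vD^2}=-\frac1{D^2}.\qquad\square$$

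Let $r=\lfloor K/4\rfloor$. Since $K\ge14$, we have $r\ge K/6$, and also $m-r\ge r$. For $|S|=q\ge1$, define
$$
\Psi(S)=\sum_{k_1+\dots+k_q<r}\ \sum_{h_1,\dots,h_q}\Big(\prod_{i=1}^qa_{k_i,h_i}\Big)\Phi_S(v^{k_1}u_{h_1},\dots,v^{k_q}u_{h_q},P).
$$
This is $\Phi_S(L,\dots,L,P)$, truncated to total degree less than $r$ in $v$.

**Lemma A.4.** *(Initial signal) Some $s\in[T]$ has $|\Psi(\{s\})|\ge1/(2T)$.*

*Proof.* Lemma A.1 and Eq. (5) give
$$\sum_{s=1}^T\Psi(\{s\})=\sum_{k<r}\sum_ha_{k,h}\Gamma^{-k}x_{(k+1,h),\emptyset}.$$
This linear functional of $x$ equals $-1$ at $x=-g^*$. Its squared norm is at most $5+392\sum_{k\ge1}(8/\Gamma)^{2k}\le9$. Since $\|x+g^*\|\le1/6$, the sum has absolute value at least $1/2$. $\square$

**Lemma A.5.** *(Insertion) If $|S|=q\le m-r$ and $1\le i\le q$, then*
$$\Big|\Psi(S)-\sum_{s\in I_i}\Psi(S\cup\{s\})\Big|\le28\,(56\sqrt N)^q\,(16/\Gamma)^r .$$

*Proof.* By Lemma A.1, the sum over $s$ equals
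$$
\sum_{k_1+\dots+k_{q+1}<r}\ \sum_{h_1,\dots,h_{q+1}}\Big(\prod_{j=1}^{q+1}a_{k_j,h_j}\Big)\Phi_S(\dots,v^{k_i+k_{i+1}}u_{h_i}u_{h_{i+1}},\dots,P).
$$
Expand $u_{h_i}u_{h_{i+1}}$ by Eq. (4). Each resulting term keeps its total degree or gains one. Hence all contributions to $\Phi_S(L,\dots,L^2,\dots,L,P)$ of degree less than $r$ are present. By Lemma A.3, they sum to $\Psi(S)$.

The remaining terms have degree exactly $r$. There is one for each tuple with $\sum k_j=r-1$ and $h_i=h_{i+1}$, so their number is
$$\binom{r-1+q}{q}2^q\le2^{r+2q}.$$
Each coefficient has modulus at most $14^{q+1}8^r$. Since $q+r\le m$, Eq. (6) bounds each value of $\Phi_S$ by $2N^{q/2}\Gamma^{-r}$. Multiplying the three bounds proves the lemma. $\square$

### A.3. Final Step

Let $q_*=\lfloor\log T\rfloor+2$. We claim that the two conditions
$$
q_*\le m-r,\qquad56\,(112\,T\sqrt N)^{q_*}(16/\Gamma)^r\le1 \tag{7}
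$$
cannot both hold. Suppose that they do. For $q=1,\dots,q_*$, we construct a set $S_q$ of size $q$ with $|\Psi(S_q)|\ge(2T)^{-q}$. We also mark one of its first $q$ gaps, containing at most $T/2^{q-1}$ integers.

Lemma A.4 provides $S_1$, and we mark its first gap. Given $S_q$ with marked gap $I$, Lemma A.5 and Eq. (7) imply
$$
\Big|\sum_{s\in I}\Psi(S_q\cup\{s\})\Big|\ge\tfrac12(2T)^{-q}. \tag{8}
$$
Hence some $s\in I$ has $|\Psi(S_q\cup\{s\})|\ge(2T)^{-q-1}$. Add it to $S_q$, and mark the shorter of the two gaps into which it divides $I$.

At $q=q_*$ the marked gap is empty, since $T/2^{q_*-1}<1$. This contradicts Eq. (8), so one condition in Eq. (7) fails.

Write $a=K\log\Lambda$, so that $\mathcal E\le\sqrt a\le K$.

- If the first condition fails, then $q_*>r\ge\mathcal E/6$.
- If the second fails, we use $\Gamma/16\ge\sqrt\Lambda$, $\log T<q_*-1$ and $q_*\ge2$ to get
$$\frac a{12}\le r\log\frac\Gamma{16}<q_*\Big(q_*+6+\frac12\log N\Big)+6\le6q_*(q_*+\log N).$$
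This forces $q_*\ge\mathcal E/72$, because otherwise $q_*(q_*+\log N)<\frac{\mathcal E}{72}(\sqrt a+\log N)=\frac a{72}$.

In both cases $T\ge2^{q_*-2}\ge\frac14 2^{\mathcal E/72}$, contrary to the choice of $T$. $\square$

## B. Proof of Theorem 5.2

### B.1. Weighted Norms

Let $\theta=1/(2\Lambda)$ and $Q=2K\Lambda$. For $j\ge0$, define
$$\|z\|_{(j)}^2=\sum_{k=1}^K\theta^{2\max\{K-k-j\ell,\,0\}}\|z_k\|^2 .$$
Then $\|z\|_{(j)}\le\|z\|_{(j+1)}\le\theta^{-\ell}\|z\|_{(j)}$, and the norm with $j=\lceil K/\ell\rceil$ is Euclidean. For a random vector, write $|z|_j=(\mathbb E\|z\|_{(j)}^2)^{1/2}$.

**Lemma B.1.** *If $\|y-y^*(x)\|\le1/(4K\Lambda^2)$, then for every $j$ and every fixed $z$,*
$$\|A\|_{(j)}\le2\Lambda,\qquad\|A^{-1}\|_{(j)}\le Q,\qquad|\bar Az-Az|_j\le\nu\|z\|_{(j)},$$
*where $\nu=2\Lambda/\sqrt B$. Moreover, $\langle Az,z\rangle_{(0)}\ge\frac12\|z\|_{(0)}^2$.*

*Proof.* The weights are nondecreasing in $k$, so weighting enlarges no block of a block upper triangular matrix. This gives the first bound.

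At $y^*(x)$, block $(i,k)$ of $A^{-1}$ is $H_i^{-1}$ times the transposed derivative of $Y_k\circ\dots\circ Y_{i+1}$. Its norm is at most $\Lambda$ by Assumption 3.3, so $\|A^{-1}\|_{(j)}\le K\Lambda$ there. Moving to $y$ changes $A$ by at most $2\Lambda\|y-y^*(x)\|\le1/(2K\Lambda)$. A Neumann series gives the second bound.

For one sample, block $k$ of the error has second moment at most $2\Lambda^2(\|z_k\|^2+\|z_{k+1}\|^2)$, where $z_{K+1}=0$. Summing with the weights and using independence gives the third bound.

For $j=0$, the off-diagonal part of $A$ has weighted norm at most $\theta\Lambda=1/2$, while $H_k\succeq I$. This gives the last claim. $\square$

### B.2. Accuracy of the Recursive Solver

**Lemma B.2.** *In the setting of Lemma B.1, let*
$$0<\tau\le\frac{\theta^{2\ell}}{4\Lambda},\qquad B=\Big\lceil\Big(\frac{32\Lambda Q^2}{\tau}\Big)^2\Big\rceil,\qquad\gamma=\frac1{8\Lambda^2},\qquad t_0=\Big\lceil\frac8\gamma\ln\frac{2Q}\tau\Big\rceil .$$
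*Then $|\mathrm{Solve}_j(w)-A^{-1}w|_j\le\tau\|w\|_{(j)}$ for all $j$ and $w$.*

*Proof.* The choice of $B$ gives $\nu\le\tau/(16Q^2)\le1/8$.

For $j=0$, Lemma B.1 gives $\|I-\gamma A\|_{(0)}^2\le1-\gamma+4\gamma^2\Lambda^2=1-\gamma/2$. The error $e_t=|z_t-A^{-1}w|_0$ of the $t$-th base iterate therefore satisfies
$$e_{t+1}\le(1-\gamma/4)e_t+\gamma\nu\big(e_t+Q\|w\|_{(0)}\big).$$
Hence $e_{t_0}\le\big((1-\gamma/8)^{t_0}+8\nu\big)Q\|w\|_{(0)}\le\tau\|w\|_{(0)}$.

Assume the claim for $j$. In the norm with index $j+1$, the solver $\mathrm{Solve}_j$ then has relative error at most $\tau'=\tau\theta^{-\ell}\le1$. By conditioning, this also holds for a random argument formed before the call.

Let $z=\mathrm{Solve}_j(w)$ and $w'=w-\bar Az$. Then
$$|z|_{j+1}\le2Q\|w\|_{(j+1)},\qquad|w'|_{j+1}\le(2\Lambda\tau'+2Q\nu)\|w\|_{(j+1)} .$$
The error decomposes as
$$\mathrm{Solve}_{j+1}(w)-A^{-1}w=\big(\mathrm{Solve}_j(w')-A^{-1}w'\big)+A^{-1}(Az-\bar Az).$$
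Its size relative to $\|w\|_{(j+1)}$ is at most
$$2\Lambda\tau'^2+2Q\nu\tau'+2Q^2\nu\le\tau/2+4Q^2\nu\le\tau .\qquad\square$$

### B.3. Final Step

**Outer iterations.** The map $y^*$ is $\sqrt K\Lambda$-Lipschitz, and $\|A^{-1}\|\le K\Lambda$ and $\|b\|\le\Lambda$ at $y^*(x)$. Eq. (2) therefore allows us to take $1\le L_F\le\mathrm{poly}$.

Suppose that every estimate satisfies $\|\bar g-\nabla F(x)\|\le\epsilon/4$. Then a returned point has $\|\nabla F(x)\|\le\epsilon$. Every other outer step decreases $F$ by at least
$$\frac{\|\bar g\|^2}{6L_F}\ge\frac{3\epsilon^2}{32L_F}.$$
There are thus at most $M=\lceil11\Lambda L_F/\epsilon^2\rceil+1$ outer steps. The same inequality bounds the step lengths, so $\|x\|$ and $\|y^*(x)\|$ remain at most $\mathrm{poly}$.

**Accuracy of one estimate.** Let $\eta\le1/(4K\Lambda^2)$ be an inverse-polynomial tolerance. Telescoping with Assumption 3.3 gives
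$$\|y_k-y_k^*(x)\|\le\Lambda\sum_{i\le k}\|y_i-Y_i(y_{i-1})\|.$$
Each lower level is $1$-strongly convex and $\Lambda$-smooth, with bounded gradient variance. The standard mean-square bound for stochastic gradient descent and Markov's inequality therefore give $\|y-y^*(x)\|\le\eta$ in $\mathrm{poly}$ iterations, except with probability $1/(200M)$.

Condition on such a $y$, and apply Lemma B.2 with $\tau=\eta\theta^{2\ell}/(4\Lambda)$. Replacing $y^*(x)$ by $y$ changes the expression in Eq. (2) by at most $\mathrm{poly}\cdot\eta$. The errors from $\bar b$, from the solver and from the final batch each contribute at most $\mathrm{poly}\cdot\eta$ in root mean square. These polynomials do not depend on $\eta$.

For a small enough $\eta=1/\mathrm{poly}$, Markov's inequality gives $\|\bar g-\nabla F(x)\|\le\epsilon/4$ except with probability $1/(200M)$. A union bound over the outer steps gives success probability at least $0.99$.

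**Cost.** $\mathrm{Solve}_j$ uses at most $2^j(t_0+1)$ batches, each taking $\lceil B/N\rceil$ iterations. We have $t_0\le\mathrm{poly}$ and $B\le\mathrm{poly}\cdot(2\Lambda)^{4\ell}$, which proves the first bound.

For the second bound, let $a=K\log\Lambda$ and $X=\max\{\log N,\sqrt a\}$, and choose
$$\ell=\min\Big\{K,\Big\lceil\frac X{4\log(2\Lambda)}\Big\rceil\Big\}.$$
Then $K/\ell\le1+8a/X\le1+16\mathcal E$ and $(2\Lambda)^{4\ell}\le(2\Lambda)^42^X$. If $\log N\ge\sqrt a$, then $2^X/N=1$. Otherwise, $2^X/N\le2^{\sqrt a}\le2^{2\mathcal E}$. The total is at most $\mathrm{poly}\cdot2^{18\mathcal E}$.

**Without level uniformity.** For $k=K,\dots,1$, estimate $J_{k+1}^Tz_{k+1}$ (or $b_K$ when $k=K$) from a batch, and apply $\mathrm{Solve}_0$ to the single block $H_k$. The base case of Lemma B.2 applies to this block for any $\tau\le1$.

Write $|\cdot|$ for the Euclidean root-mean-square norm. Each block of $Az-b$ then has size at most $\mathrm{poly}\cdot\tau(1+|z|)$, and hence so does $z-A^{-1}b$. Since $|z|\le Q\Lambda+|z-A^{-1}b|<\infty$, an inverse-polynomial $\tau$ gives $|z-A^{-1}b|\le\eta$. The batch size is now polynomial, and the rest of the proof is unchanged. $\square$
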